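# How Much Is Gained by Running All Learning Rates at Once?

Claude

*Autonomous unpublished manuscript*

## Abstract

The Alrao algorithm of Blier, Wolinski and Ollivier trains $N$ copies of an output layer, each with its own constant learning rate, and averages them. We determine how accurate a combination of the copies' parameters can be after $t$ steps on a convex loss, allowing weights of either sign. For quadratic losses with exact gradients, the optimal worst-case error is $\Theta(1/(Nt))$ when $N\le t$. Thus $N$ runs that never communicate are worth one constant-rate run $N$ times as long, and matching the best learning rate schedule takes $\Theta(t)$ copies. The lower bound rests on a Markov inequality for sums of $N$ powers of affine functions. The gain disappears in two nearby settings, for any number of copies and even with rates and weights tuned in hindsight. For smooth convex losses the optimal worst-case error is $(1+o(1))/(8t)$, and for quadratics with Gaussian gradient noise of fixed size it is of order $1/\sqrt t$. In both cases one run with a schedule is polynomially better.

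## 1. Introduction

Several learning rates can be used one after another, as a schedule, or side by side. The *All Learning Rates At Once* algorithm (Alrao; Blier et al., 2018) uses them side by side. Its hidden features receive random rates. Its output layer is cloned, the clones are trained with different constant rates, and a model averaging rule merges them.

Blier et al. prove one theorem, about the output layer. It assumes fixed features, exact gradients, Bayesian averaging, and a smooth convex loss that is strongly convex near its minimum. If one rate is small enough, the loss of the average is then asymptotically at most the optimal loss. No convergence rate is given. They also raise the possibility that a diversity of rates could stand in for a good schedule, and report that their experiments do not bear this out.

We study that possibility for convex losses and fixed features. To see how far the design can go, we allow any real rates and any real weights of sum one on the parameters of the copies. The weights may depend on the data.

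**Contributions.**

- For quadratics with exact gradients, we show that the best combination of $N$ final iterates has worst-case error $\Theta\big(1/(t\min\{N,t\})\big)$. The lower bound covers divergent copies and arbitrarily large weights. We also find the optimal error under a bound on the size of the weights (Theorem 1, Corollary 2).
- We prove that a sum of $N$ complex $t$-th powers of affine functions satisfies a Markov inequality with factor $O(Nt)$, in place of the general factor $2t^2$. This order is sharp for $N\le t$ (Theorem 3).
- We construct, for each $t$, a smooth convex loss in three variables on which all iterates at all constant rates together do not improve the leading constant of plain gradient descent (Theorem 4).
- We show that on noisy quadratics no combination of final iterates comes close to step decay in the worst case (Theorem 5).

## 2. Related Work

On quadratics, Chebyshev step sizes (Young, 1953) give error of order $t^{-2}$, which is optimal for first-order methods (Nemirovsky and Yudin, 1983). On smooth convex losses, the silver schedule gives $O(t^{-\log_2(1+\sqrt2)})$ (Altschuler and Parrilo, 2025). Following Ma and Chen (2026) and others, Jeong and Hong (2026) proved this optimal among predetermined schedules. These recent bounds concern the last iterate of a single run. For noisy least squares, step decay is optimal up to logarithms (Ge et al., 2019).

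Combining the iterates of one run is the basis of nonlinear acceleration, where the size of the weights is known to matter (Scieur et al., 2016; Barré et al., 2020). For smooth convex losses, Luner and Grimmer (2024) show that averaging a run does not help for common step sizes, while extrapolation gives a lower-order gain. The preprint arXiv:2612.21818 bounds the gain of every deterministic rule that sees one whole trajectory with a fixed stable rate. These works are the closest to Theorem 4, which has to defeat all rates at once, including unstable ones. Smoothed maxima of linear forms with a hidden direction are standard hard instances (Guzmán and Nemirovski, 2015). We add a two-cycle that traps every large rate.

Richardson–Romberg extrapolation combines runs with different constant rates in order to cancel the stationary bias of SGD (Dieuleveut et al., 2020). We know of no earlier characterization of the worst-case optimization error in terms of the number of runs.

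Theorem 3 is a counterpart of the inequality of Newman (1976) for exponential sums; see also Benko et al. (2003). It does not follow by replacing $(1-\eta x)^t$ with $e^{-t\eta x}$, since neither the rates nor the weights are bounded. Its proof uses Sylvester's classical link between sums of powers and linear recurrences. Our upper bound writes a determinant as a positive integral, an idea from total positivity (Karlin, 1968; Gross and Richards, 1989).

## 3. Motivation

In a direction of curvature $x$, a step with rate $\eta$ multiplies the error by $1-\eta x$. Schedules accelerate by occasionally taking a step with a very large rate $h$. A copy that used this rate at every step would diverge. However, for $\eta_1<\eta_2<h$,

$$
\frac{(1-\eta_2x)^t}{(h-\eta_2)^t}-\frac{(1-\eta_1x)^t}{(h-\eta_1)^t}
=t\,(1-hx)\int_{\eta_1}^{\eta_2}\frac{(1-\xi x)^{t-1}}{(h-\xi)^{t+1}}\,d\xi .
$$

So a signed combination of two stable copies imitates one arbitrarily long step together with $t-1$ ordinary ones. We will see that each further copy provides one more long step.

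The harder question is whether one can do better. Copies with huge rates do take long steps, and their exploding errors might cancel in a well-chosen combination. The lower bound shows that this gains at most a constant factor.

## 4. Combining Copies: Description

**Definitions and notation.** A *problem* consists of a convex loss $L:\mathbb R^d\to\mathbb R$ with 1-Lipschitz gradient, and a starting point $\theta^{(0)}$ within distance 1 of a minimizer $\theta^*$. The *error* of $\theta$ is $L(\theta)-L(\theta^*)$. The copy with rate $\eta\in\mathbb R$ starts at $\theta^{(0)}$ and follows

$$
\theta_\eta^{(k+1)}=\theta_\eta^{(k)}-\eta\,\nabla L(\theta_\eta^{(k)}).
$$

The letters $c,C$ denote positive absolute constants.

**Combinations.** A *combination* at time $t$ is a point

$$
\bar\theta=\sum_{j=1}^N a_j\,\theta_{\eta_j}^{(t)},\qquad a_j\in\mathbb R,\quad \sum_j a_j=1 .
$$

For a linear regression layer, this is the same as combining predictions. The *mass* of the combination is

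$$
W=\sum_j|a_j|\max\{1,|1-\eta_j|\}^t .
$$

It bounds the total size of the terms that must cancel on a quadratic, and equals $\sum_j|a_j|$ when all rates lie in $[0,2]$.

**Residual polynomial.** If $L$ is quadratic with Hessian $H$, then $\bar\theta-\theta^*=p(H)(\theta^{(0)}-\theta^*)$, where

$$
p(x)=\sum_{j=1}^N a_j(1-\eta_jx)^t,\qquad p(0)=1. \tag{1}
$$

The error is then at most $\frac12\max_{[0,1]}x\,p(x)^2$.

For fixed $t$, a polynomial has *rank at most $N$* if it can be written as $\sum_{j=1}^N(\gamma_j+\delta_jx)^t$ with complex $\gamma_j,\delta_j$. This is its Waring rank. Multiplication by a scalar and affine changes of variable do not increase it.

## 5. Performance of Combined Copies

**Quadratic losses.** Signed weights give a speed-up proportional to the number of copies, and no more.

**Theorem 1.**

(i) *Let $1\le s\le t$ be integers. There is a quadratic problem in dimension $t+1$, with positive definite Hessian, on which every combination at time $t$ with $N\le s$ or $W\le e^s$ has error at least $c/(st)$. If $s=t$, this holds for every combination.*

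(ii) *Let $0<\alpha\le1$, and take any $N\le t+1$ distinct rates in $[\alpha,1]$. There are weights, depending only on $t$, $\alpha$ and the rates, whose error on every quadratic problem is at most*

$$
\frac{1}{2(2N-1)\max\{2N-1,\ \alpha(t+1-N)\}}\le\frac{3}{4\alpha Nt}.
$$

*If $N\ge2$, $\alpha=1/2$ and the rates form the log-uniform grid from $1/2$ to $1$, these weights have mass at most $(12e^5)^{N-1}$.*

The problem in (i) depends only on $s$ and $t$, so the rates and weights may be tuned with full knowledge of it. Part (ii) applies to Alrao's own grid, by giving weight zero to the rates outside $[\alpha,1]$. The proofs are in Appendices A and B.

**Corollary 2.** *For $t,N,W\ge1$, the smallest worst-case error on quadratic problems, among combinations of at most $N$ copies with mass at most $W$, is*

$$
\Theta\!\left(\frac1{t\,\min\{N,\ 1+\log W,\ t\}}\right).
$$

*Proof.* Apply (i) with $s=\min\{N,\lfloor1+\log W\rfloor,t\}$. Apply (ii) with $\min\{N,\,1+\lfloor\log W/\log(12e^5)\rfloor,\,t\}$ copies. If this number is one, use the rate $1$, which has mass 1. ∎

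The main step of the lower bound also gives an inequality of independent interest.

**Theorem 3.** *If $p$ is a sum of $N$ complex $t$-th powers of affine functions, then*

$$
\max_{[0,1]}|p'|\le C\,Nt\,\max_{[0,1]}|p| .
$$

*For $N\le t$ and $Nt\ge12$, the best factor is at least $Nt/24$.*

**Nonnegative weights.** Bayesian and switch averaging use nonnegative weights. With nonnegative rates, such weights cannot improve on the order $1/t$.

Indeed, the terms of $p(1)$ with $\eta_j>2$ all have the same sign, so $W\le2+|p(1)|$. Take the problem of Theorem 1(i) with $s=\min\{2,t\}$. Add a coordinate of curvature 1 and initial value 1, then divide the starting point by $\sqrt2$. Either $|p(1)|\ge1$ and the error is at least $1/4$, or $W\le3$ and the theorem applies.

Alrao's averaging of probabilities is subject to the same worst-case order. Consider a single example whose log-loss is the quadratic $L$ of Theorem 1(i) with $s=1$. This loss meets the assumptions of Blier et al., and its minimum is 0. The mixture has loss $-\log\sum_ja_je^{-L(\theta_j)}\ge\min_jL(\theta_j)\ge c/t$.

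**Smooth convex losses.** Beyond quadratics the gain vanishes, even if all intermediate iterates may be used.

**Theorem 4.** *For every $t\ge2$ there is a problem in $\mathbb R^3$ on which every point of the affine hull of $\{\theta_\eta^{(k)}:\eta\in\mathbb R,\ 0\le k\le t\}$ has error at least*

$$
\frac{1-4t^{-1/2}}{8t}.
$$

The proof is in Appendix C. The constant $1/8$ is optimal. One run with $\eta\in(0,2)$ has error at most $\frac12\max\{(2\eta t+1)^{-1},(1-\eta)^{2t}\}$ on every problem, as conjectured by Drori and Teboulle (2014) and proved by Kim (2024). At $\eta=2-t^{-1/2}$ this is $(1+o(1))/(8t)$. By comparison, the silver schedule has error $O(t^{-1.27})$.

**Noisy gradients.** For a quadratic problem in dimension $d$ with Hessian $H$, replace the gradient at step $k$ by

$$
\nabla L(\theta)+\sigma d^{-1/2}H^{1/2}z_k .
$$

The $z_k$ are independent standard Gaussian vectors. They are shared by the copies, as the samples are in Alrao. This is the additive-noise model of least squares, scaled so that the Cramér–Rao error is $\sigma^2/(2t)$ when $H$ is invertible.

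**Theorem 5.** *Let $t\ge2$ and $0<\sigma\le\sqrt t$. There is a quadratic problem on which, with probability at least $0.99$, all combinations at time $t$ simultaneously have error at least $\sigma/(12\sqrt t)$.*

*On every quadratic problem, a single constant rate depending only on $\sigma$ and $t$ has expected error at most $C(\sigma/\sqrt t+1/t)$. A step decay schedule depending only on $t$ has expected error at most $C(1+\sigma^2)(\log t)/t$.*

The two upper bounds are of a known type (see Ge et al., 2019). We include their short proofs in Appendix D so that the comparison takes place within one model.

**Per-feature rates.** The deterministic lower bounds persist if each copy has its own rate in each coordinate.

**Proposition 6.** *Fix diagonal $d\times d$ matrices $D_1,\dots,D_N$, and let copy $j$ follow $\theta\leftarrow\theta-D_j\nabla L(\theta)$. If $d\ge t(N+1)+1$, there is a quadratic problem on which every combination of these copies at time $t$ has error at least $c/(t\min\{N,t\})$. If $d\ge2N+3$ and $t\ge2$, there is a problem on which the bound of Theorem 4 holds for the affine hull of their iterates up to time $t$. These problems depend on the $D_j$.*

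The proof is in Appendix E.

## 6. Limitations and Perspectives

**Fixed features.** Like the theorem of Blier et al., our results concern convex losses. They do not describe what random rates do in hidden layers that are being trained. In Proposition 6, the loss is chosen after the rates are drawn.

**Final iterates.** Theorems 1 and 5 combine the copies at a common time, as Alrao does. Some such restriction is necessary: on quadratics, the iterates of one run already generate every residual polynomial of degree $t$. We do not know whether the bound $c/(Nt)$ holds when each of the $N$ copies may stop at its own time, at most $t$.

**Cost of the speed-up.** By Corollary 2, a speed-up by a large factor $s$ needs mass $e^{\Omega(s)}$. Large speed-ups therefore involve heavy cancellation. We have not optimized the constants in Theorems 1(i) and 3.

## 7. Conclusion

On noiseless quadratics, parallel constant learning rates can match the best schedule, but only with $\Theta(t)$ copies and signed weights of exponential mass. On smooth convex losses and on noisy quadratics, they do not improve the worst-case order of one well-tuned rate. In these two settings, no change to the grid or to the weights closes the gap to schedules.

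## Appendix A. Lower Bound for Quadratics

We first bound the coefficients of a polynomial of low rank. We deduce that such a polynomial cannot change quickly, and then build the hard quadratic.

For a polynomial $Q=\sum_kQ_kx^k$, write $|Q|_r=\sum_k|Q_k|r^k$. Let $T_n$ be the Chebyshev polynomial. The Markov brothers' inequality (see Borwein and Erdélyi, 1995) states that if $\deg Q\le n$, then

$$
\max_{[0,r]}|Q^{(k)}|\le(2/r)^k\,T_n^{(k)}(1)\max_{[0,r]}|Q| .
$$

It extends to complex $Q$ by considering $\operatorname{Re}(e^{i\phi}Q)$. We use two consequences, the second because $\sum_k2^kT_n^{(k)}(1)/k!=T_n(3)\le6^n$:

$$
\max_{[0,1]}|Q'|\le2n^2\max_{[0,1]}|Q|,\qquad |Q|_r\le6^n\max_{[0,r]}|Q|. \tag{2}
$$

The next lemma replaces the exponential dependence on the degree in (2) by an exponential dependence on the rank.

**Lemma 7.** *Let $N\ge1$, and let $P(x)=\sum_{k=0}^t\binom tkm_kx^k$ satisfy $|P(x)|\le(1+x)^t$ for all $x\ge0$. If $P$ has rank at most $N$, or if $N\ge t/2$, then $|m_k|\le12^{3N}\,144^k$ for all $k$.*

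*Proof.* Put $G(w)=\sum_{k=0}^tm_kw^k$. The beta integral gives $(t+1)\binom tk\int_0^\infty u^k(1+u)^{-t-2}\,du=1$, so

$$
G(w)=(t+1)\int_0^\infty P(uw)\,(1+u)^{-t-2}\,du .
$$

The hypothesis yields $|G(w)|\le\sum_{k\le t}w^k\le2$ on $[0,1/2]$. By (2),

$$
|G|_{1/2}\le2\cdot6^t. \tag{3}
$$

If $N\ge t/2$, this gives $|m_k|\le2\cdot36^N2^k$, which suffices.

Now let $N<t/2$ and $P=\sum_{j=1}^N(\gamma_j+\delta_jx)^t$. Set $\zeta_j=\delta_j/\gamma_j$, or $\zeta_j=0$ if $\gamma_j=0$. Then $m_k=\sum_j\gamma_j^t\zeta_j^k$ for $k<t$. Define the polynomials

$$
B(w)=\prod_j(1-\zeta_jw),\qquad A(w)=B(w)\sum_j\frac{\gamma_j^t}{1-\zeta_jw},\qquad E=BG-A .
$$

We have $\deg A\le N-1<t$, and $E$ is divisible by $w^t$. Hence $E$ consists of the terms of $BG$ of degree at least $t$. These terms involve only the $m_k$ with $k\ge t-N\ge t/2$.

Let $r=1/72$ and $\beta=\prod_j(1+|\zeta_j|r)$, so that $|B|_r\le\beta$. By (3),

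$$
|E|_r\le\beta\sum_{k\ge t/2}|m_k|r^k\le\beta\,36^{-t/2}\,|G|_{1/2}\le2\beta .
$$

On $[0,r]$ we get $|A|\le|BG|+|E|\le4\beta$. Since $A$ has degree at most $N-1$, (2) gives $|A|_r\le4\cdot6^{N-1}\beta$. Therefore $|BG|_r\le6^N\beta$.

It remains to divide by $B$. On the circle $|w|=r$ we have $|B|\le\beta$, and so

$$
\log^+|G|\le\log\frac{6^N\beta}{|B|}.
$$

By Jensen's formula, the mean of $\log|B|$ on this circle is

$$
\sum_j\log\max\{1,|\zeta_j|r\}\ge\log\beta-N\log2 .
$$

The mean of $\log^+|G|$ is thus at most $N\log12$. The function $\log^+|G|$ is subharmonic, and the Poisson kernel of the circle is at most 3 at points with $|w|\le r/2$. Hence $|G|\le12^{3N}$ on $|w|\le1/144$. Cauchy's estimates conclude the proof. ∎

**Lemma 8.** *Let $1\le s\le t$ be integers. Let $P$ be a complex polynomial of degree at most $t$ with $|P(y)|\le1+sty$ on $[0,1]$. Assume one of the following:*

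- *(a) $P$ has rank at most $s$;*
- *(b) $s=t$;*
- *(c) $|P_k|\le e^s\binom tk$ for all $k$.*

*Then $|P(y)-P(0)|\le C_0\,sty$ on $[0,1]$, with $C_0=5\cdot10^6$.*

*Proof.* On $[0,1]$ we have $|P(y)|\le s(1+y)^t$. By (2), $|P|_1\le s\,12^t$, so $|P(y)|\le s(12y)^t$ for $y\ge1$. Thus $|P(y)|\le s(1+12y)^t$ for all $y\ge0$.

In cases (a) and (b), apply Lemma 7 to $P(x/12)/s$ with $N=s$, and note that $s\,12^{3s}\le e^{9s}$. In all three cases we obtain

$$
|P_k|\le e^{9s}\,\frac{(Dt)^k}{k!},\qquad D=1728 .
$$

Set $b=s/(Dt)$ and $n=12s$. Then

$$
\sum_{k>n}|P_k|b^k\le e^{9s}\sum_{k>n}\frac{s^k}{k!}\le e^{9s}e^{-n}e^{es}\le1 .
$$

So the polynomial $R(u)=\sum_{k=1}^nP_kb^ku^{k-1}$ satisfies

$$
|P(bu)-P(0)-uR(u)|\le u\qquad(0\le u\le1). \tag{4}
$$

With the assumed bound on $P$, this gives $|R(u)|\le2/u+stb+1\le2/u+n^2$. In particular, $|R|\le9n^2$ on $[1/(4n^2),1]$.

Let $M=\max_{[0,1]}|R|$. By (2), $R$ varies by at most $M/2$ on $[0,1/(4n^2)]$. Hence $M\le9n^2+M/2$, that is, $M\le18n^2$. For $y\le b$, (4) now gives

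$$
|P(y)-P(0)|\le19n^2\,y/b=19\cdot144\,D\,sty\le C_0\,sty .
$$

For $b\le y\le1$ we have directly $|P(y)-P(0)|\le2+sty\le(2D+1)\,sty$. ∎

**Proof of Theorem 1(i).** Let $K=st$, and consider the measure $d\nu=K(1+Kx)^{-2}dx$ on $[0,1]$. Its total measure is less than 1. Gaussian quadrature provides nodes $\lambda_0,\dots,\lambda_t\in(0,1)$ and weights $\omega_i>0$ that integrate all polynomials of degree at most $2t+1$ exactly against $\nu$.

Take $L(\theta)=\frac12\sum_i\lambda_i\theta_i^2$ and $\theta^{(0)}=(\sqrt{\omega_i})_i$. Then $\|\theta^{(0)}\|\le1$. A combination with residual polynomial $p$ has error

$$
\frac12\int_0^1x\,p(x)^2\,d\nu(x).
$$

Let $x_0$ maximize $|p(x)|/(1+Kx)$ on $[0,1]$. Since $p(0)=1$, we have $|p(x_0)|\ge1+Kx_0$. Moreover $|p(x)|\le|p(x_0)|(1+K|x-x_0|)$ on $[0,1]$. Choose a sign with $x_0\pm1/2\in[0,1]$, and put

$$
P(y)=p(x_0\pm y/2)\,/\,p(x_0).
$$

Then $P(0)=1$ and $|P(y)|\le1+Ky$ on $[0,1]$.

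We check that Lemma 8 applies. If $N\le s$, case (a) holds. If $s=t$, case (b) holds. If $W\le e^s$, observe that both $|1-\eta_jx_0|$ and $|\eta_j|/2$ are at most $\max\{1,|1-\eta_j|\}$. Expanding (1) gives $|P_k|\le W\binom tk$, so case (c) holds.

Consequently $|p|\ge|p(x_0)|/2$ on an interval $I\subset[0,1]$ with endpoint $x_0$ and length $\ell=1/(4C_0K)$. On $I$ we have $1+Kx\le2(1+Kx_0)$, so $|p(x)|\ge(1+Kx)/4$. The error is at least

$$
\frac K{32}\int_Ix\,dx\ge\frac{K\ell^2}{64}=\frac1{1024\,C_0^2\,st}.\qquad∎
$$

**Proof of the inequality in Theorem 3.** Normalize so that $\max_{[0,1]}|p|=1$, and fix $x_0\in[0,1]$. Apply Lemma 8 with $s=\min\{N,t\}$ to $P(y)=p(x_0\pm y/2)$, with the sign chosen as above. Letting $y\to0$ gives $|p'(x_0)|\le2C_0st$. ∎

## Appendix B. Upper Bound for Quadratics

We extend the identity of Section 3 to $N$ copies, choose the long steps, and then bound the mass.

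**Lemma 9.** *Let $N\le t+1$ and $0\le\eta_1<\dots<\eta_N\le1$. Let $x_1,\dots,x_{N-1}\in(0,1)$ be distinct. There are weights $a_j$ of sum one and a probability measure $\pi$ on $[\eta_1,\eta_N]$ such that*

$$
\sum_ja_j(1-\eta_jx)^t=\prod_{i=1}^{N-1}\Big(1-\frac x{x_i}\Big)\int(1-\xi x)^{t+1-N}\,d\pi(\xi).
$$

*Proof.* The case $N=1$ is immediate. Otherwise put $x_N=x$ and

$$
\Delta_t(\eta;x_1,\dots,x_N)=\det\big[(1-\eta_jx_i)^t\big]_{i,j=1}^N .
$$

Factor $(1-\eta_jx_1)^t>0$ out of column $j$. The entries become $g_i(\eta_j)$, where

$$
g_i(\xi)=\Big(\frac{1-\xi x_i}{1-\xi x_1}\Big)^t,\qquad g_i'(\xi)=t\,(x_1-x_i)\,\frac{(1-\xi x_i)^{t-1}}{(1-\xi x_1)^{t+1}} .
$$

The first row consists of ones. Take differences of consecutive columns, expand along the first row, and write each remaining entry as an integral of $g_i'$. By multilinearity,

$$
\Delta_t(\eta;x_1,\dots,x_N)=\prod_{i=2}^N(x_1-x_i)\int\rho(\xi)\,\Delta_{t-1}(\xi;x_2,\dots,x_N)\,d\xi .
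$$

The integral runs over $\xi_j\in(\eta_j,\eta_{j+1})$ for $1\le j<N$, and

$$
\rho(\xi)=t^{N-1}\prod_{j\le N}(1-\eta_jx_1)^t\prod_{j<N}(1-\xi_jx_1)^{-t-1}
$$

is positive and independent of $x$.

The $\xi_j$ are again increasing, so the step can be repeated. After $N-1$ steps,

$$
\Delta_t=\prod_{i<l\le N}(x_i-x_l)\int(1-\xi x)^{t+1-N}\,d\tilde\pi(\xi),
$$

where $\tilde\pi$ is a nonzero finite positive measure on $[\eta_1,\eta_N]$, independent of $x$. This expression is nonzero at $x=0$. Divide by its value there, and expand $\Delta_t$ along its last row to obtain the weights. ∎

**Proof of Theorem 1(ii).** Let $k=2N-1$, $m=t+1-N$ and $b=k/\max\{k,\alpha m\}\le1$. Since $k$ is odd,

$$
q(x)=(-1)^{N-1}\,\frac{T_k(\sqrt{x/b})}{k\sqrt{x/b}}
$$

is a polynomial of degree $N-1$. It satisfies $q(0)=1$ and has $N-1$ distinct roots in $(0,b)$. Lemma 9, applied to these roots, gives weights with

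$$
p(x)=q(x)\int(1-\xi x)^m\,d\pi(\xi).
$$

For $x\in[0,1]$ and $y=x/b$, we get

$$
x\,p(x)^2\le\frac b{k^2}\,T_k(\sqrt y)^2\,e^{-2\alpha mx}.
$$

If $y\le1$, this is at most $b/k^2$. If $y>1$, then $b<1$, so $\alpha mx=ky$. As $T_k(\sqrt y)^2\le(4y)^k\le e^{2ky}$, the bound $b/k^2$ holds again.

The error is therefore at most $b/(2k^2)$, which is the first bound in the statement. The second follows from $k\ge N$ and

$$
\max\{k,\alpha m\}\ge\alpha(k+2m)/3=\alpha(2t+1)/3 .
$$

We now bound the mass. Let $n=N-1\ge1$ and $r=n/t$. Then $z=\sqrt{r/b}\le1$. Since the roots of $q$ are positive,

$$
|q|_r=q(-r)=\frac{\sinh(k\operatorname{arsinh}z)}{kz}\le e^k .
$$

Hence $|p|_r\le e^k(1+r)^m\le e^{4n}$. The coefficient of $x^l$ in $p$ is $(-1)^l\binom tl\sum_ja_j\eta_j^l$, and $\binom tl\ge r^{-l}$ for $l\le n$. Therefore

$$
\Big|\sum_ja_j\eta_j^l\Big|\le e^{4n}\qquad(0\le l\le n).
$$

Let $\Lambda_j$ be the Lagrange basis polynomials for the nodes $\eta_1,\dots,\eta_N$. Since $a_j=\sum_ia_i\Lambda_j(\eta_i)$, we have $|a_j|\le e^{4n}|\Lambda_j|_1$. Consecutive points of the log-uniform grid differ by at least $(\log2)/(2n)\ge1/(3n)$, so

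$$
|\Lambda_j|_1\le\frac{2^n(3n)^n}{(j-1)!\,(N-j)!}.
$$

Summing over $j$ gives $W\le e^{4n}(12n)^n/n!\le(12e^5)^n$. ∎

**Sharpness in Theorem 3.** For $\alpha=1/2$, the polynomial above has rank at most $N$, with $p(0)=1$ and $x\,p(x)^2\le3/(Nt)$ on $[0,1]$. Let $M=\max_{[0,1]}|p|\ge1$ and $x_1=12/(M^2Nt)\le1$. On $[x_1,1]$ we have $|p|\le M/2$, so the maximum is attained in $[0,x_1]$. Hence $\max_{[0,1]}|p'|\ge M/(2x_1)\ge MNt/24$. ∎

## Appendix C. A Smooth Convex Loss That Defeats Every Rate

We prove Theorem 4. Write $\theta=(u,v,w)$. Large rates will oscillate in $u$, small rates will advance slowly in $v$, and no rate will change $w$. Set

$$
\varepsilon=t^{-1/2},\qquad \gamma=\frac{1-\varepsilon}2,\qquad M=\frac{\sqrt\varepsilon}2,\qquad G=\frac1{4t}=\varepsilon M^2,\qquad B=\frac{G\gamma}{\sqrt\varepsilon}.
$$

Let $\mathcal T=\operatorname{conv}\{Me_1,-Me_1,Ge_2\}$ and $\mathcal K=\operatorname{conv}(\mathcal T\cup\{Be_3\})$. Define

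$$
L(\theta)=\max_{g\in\mathcal K}\Big(\langle g,\theta\rangle-\tfrac12\|g\|^2\Big),\qquad \theta^{(0)}=(u_0,1,w_0)=\big((1+\varepsilon)M,\ 1,\ \sqrt\varepsilon\big).
$$

The loss is convex, and $L\ge0=L(0)$ because $0\in\mathcal K$. Its gradient is the Euclidean projection onto $\mathcal K$, which is 1-Lipschitz. Recall that a point $g$ of a polytope is the projection of $\theta$ exactly when $\langle\theta-g,g'\rangle\le\langle\theta-g,g\rangle$ for every vertex $g'$.

*Rates in $[0,2(1+\varepsilon)]$.* Suppose $\theta=(u,v,w_0)$ with $v\ge G+\gamma$, and let $g$ be its projection onto $\mathcal T$. Then

$$
\langle\theta-g,g\rangle\ge\langle\theta-g,Ge_2\rangle\ge G(v-G)\ge G\gamma=\langle\theta-g,Be_3\rangle .
$$

So $\nabla L(\theta)=g\in\mathcal T$. The next step leaves $w$ unchanged and lowers $v$ by at most $2(1+\varepsilon)G$. For $k\le t-1$,

$$
1-2(1+\varepsilon)Gk\ \ge\ G+1-2(1+\varepsilon)Gt=G+\gamma .
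$$

By induction, $w=w_0$ up to time $t$.

*All other rates.* Suppose $\theta=(u,1,w_0)$ with $|u|\ge u_0$, and let $g=\operatorname{sign}(u)Me_1$. Then $\langle\theta-g,g\rangle=M(|u|-M)\ge G$. The inner products of $\theta-g$ with the other vertices $Ge_2$, $Be_3$ and $-g$ are $G$, $G\gamma$ and a negative number. So $\nabla L(\theta)=g$.

If $\eta>2(1+\varepsilon)$, then $u_0-\eta M\le-u_0$, and the run alternates between $\theta^{(0)}$ and $\theta^{(0)}-\eta Me_1$. If $\eta<0$, then $u$ increases at each step and the other coordinates stay fixed. In both cases $w=w_0$ throughout.

*The error.* The affine hull of all iterates lies in the plane $w=w_0$. On this plane, choosing $g=Be_3$ in the definition of $L$ gives

$$
L\ge Bw_0-\frac{B^2}2=G\gamma\Big(1-\frac{\varepsilon\gamma}8\Big)\ge\frac{(1-\varepsilon)(1-\varepsilon/16)}{8t}.
$$

Finally, $R^2=\|\theta^{(0)}\|^2\le1+2\varepsilon$. Replace $L$ by $L(R\,\cdot)/R^2$ and $\theta^{(0)}$ by $\theta^{(0)}/R$. This gives a problem in the sense of Section 4, divides all iterates by $R$, and divides all errors by $R^2$. The resulting bound is at least $(1-4\varepsilon)/(8t)$. ∎

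## Appendix D. Noisy Gradients

We prove Theorem 5. The lower bound comes from an identity that ties progress in a flat direction to noise in a steep one, for all rates and weights.

**Lower bound.** Let $\mu=\sigma/\sqrt{2t}<1$ and $d=2n$. Take $\theta^*=0$ and a diagonal Hessian with two blocks of $n$ coordinates. The first block has curvature 1 and starts at 0. The second has curvature $\mu$ and starts at $\mathbf 1/\sqrt n$.

Put $h_\tau(\lambda)=\sum_ja_j\eta_j(1-\eta_j\lambda)^\tau$. Restricted to the block of curvature $\lambda$, a combination equals

$$
p(\lambda)\,\theta^{(0)}-\sigma\sqrt{\frac\lambda{2n}}\ \sum_{\tau=0}^{t-1}h_\tau(\lambda)\,z_{t-1-\tau}.
$$

In each block, the Gram matrix of the $t+1$ vectors $\mathbf 1/\sqrt n,\ z_0/\sqrt n,\dots,z_{t-1}/\sqrt n$ tends to the identity as $n\to\infty$, by the law of large numbers. Fix $n$ so large that, with probability at least $0.99$, both Gram matrices are $\succeq\frac12I$. This event does not depend on the rates or weights. On it, every combination has error at least

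$$
\frac14\Big(\mu\,p(\mu)^2+\frac{\sigma^2}2\sum_\tau h_\tau(1)^2\Big). \tag{5}
$$

Let $X$ be binomial with parameters $t$ and $\mu$. For every real $\eta$,

$$
1-(1-\eta\mu)^t=\mathbb E\big[1-(1-\eta)^X\big]=\sum_{\tau=0}^{t-1}\mathbb P(X>\tau)\,\eta(1-\eta)^\tau .
$$

Summing with the weights $a_j$ gives $1-p(\mu)=\sum_\tau\mathbb P(X>\tau)\,h_\tau(1)$. Since $\sum_\tau\mathbb P(X>\tau)^2\le\mathbb EX=\mu t$, the Cauchy–Schwarz inequality yields

$$
(1-p(\mu))^2\le\mu t\sum_\tau h_\tau(1)^2 .
$$

As $\sigma^2/(2\mu t)=\mu$, the quantity (5) is at least

$$
\frac\mu4\Big(p(\mu)^2+(1-p(\mu))^2\Big)\ge\frac\mu8\ge\frac\sigma{12\sqrt t}.
$$

**Upper bounds.** One run with rates $\eta^{(0)},\dots,\eta^{(t-1)}\in[0,1]$ has expected error at most

$$
\frac12\max_{\lambda\in[0,1]}\lambda\prod_k(1-\eta^{(k)}\lambda)^2+\frac{\sigma^2}2\max_{\lambda\in[0,1]}V(\lambda),
$$

where $V(\lambda)=\sum_k(\eta^{(k)}\lambda)^2\prod_{l>k}(1-\eta^{(l)}\lambda)^2$. We use the bound $\sum_{i\ge0}u^2(1-u)^{2i}\le u$ for $u\in[0,1]$.

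For a constant rate $\eta$, the expected error is at most $1/(\eta t)+\sigma^2\eta$. Take $\eta=\min\{1,1/(\sigma\sqrt t)\}$.

For step decay, split the $t$ steps into $J=\lceil\log_2t\rceil+1$ stages, each of length at least $T=\lfloor t/J\rfloor\ge t/(2J)$. Use the rate $2^{-i}$ in stage $i=0,\dots,J-1$. Stage 0 alone makes the first term at most $1/T$.

Put $u_i=2^{-i}\lambda$. The last stage contributes at most $u_{J-1}\le1/t$ to $V(\lambda)$. Any other stage $i$ contributes at most

$$
u_i(1-u_i/2)^{2T}\le u_ie^{-Tu_i}\le2\int_{u_i/2}^{u_i}e^{-Tu}\,du .
$$

Hence $V(\lambda)\le2/T+1/t$, which gives the stated bound. ∎

## Appendix E. Per-Feature Learning Rates

We prove Proposition 6 by finding a subspace to which every $D_j$ compresses as a scalar. The same device is used to construct quantum codes (Knill et al., 2000).

Tverberg's theorem (1966) states that any family of at least $(r-1)(N+1)+1$ points of $\mathbb R^N$ can be split into $r$ parts whose convex hulls share a point. Apply it to the $d$ points $\big((D_1)_{ii},\dots,(D_N)_{ii}\big)$, and call the common point $(\eta_1,\dots,\eta_N)$.

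For each part, express this point as a convex combination. Form a vector of $\mathbb R^d$ whose entries on that part are the square roots of the coefficients, with zeros elsewhere. These $r$ vectors have disjoint supports, so the matrix $U$ that has them as columns satisfies

$$
U^\top U=I,\qquad U^\top D_jU=\eta_jI\quad(1\le j\le N).
$$

Let $(L,\theta^{(0)})$ be a problem in $\mathbb R^r$. Then $\tilde L(\theta)=L(U^\top\theta)$, started at $U\theta^{(0)}$, is a problem in $\mathbb R^d$. The linear map $U^\top$ sends the run with matrix $D_j$ to the run on $L$ with scalar rate $\eta_j$, and it preserves errors.

For the first claim, take $r=t+1$ and the problem of Theorem 1(i) with $s=\min\{N,t\}$. For the second, take $r=3$ and the problem of Theorem 4. ∎
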